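# Learning Overlapping Convolutions Behind a Second Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Klivans and Meka proved that a ReLU filter with overlapping patches and average pooling can be recovered efficiently from symmetric inputs, provided that the expected label equals the pooled output. We recover the filter when this output first passes through an *unknown* increasing link whose slopes are bounded above and below. Our algorithm, *Wedgetron*, runs in polynomial time under a localized form of their eigenvalue condition. For a linear link it needs only their original condition. For nonlinear links we show that, under their condition alone, recovery is NP-hard.

Under symmetric log-concave inputs we also handle links that saturate or jump, which covers logistic classifiers and certain threshold classifiers. Finally, we properly learn networks with two overlapping convolutional layers when the pixels are independent and the first layer has bounded overlap.

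## 1 Introduction

Recovery guarantees for convolutional networks with overlapping patches have mostly been limited to one nonlinear layer. Given selection matrices $P_1,\dots,P_k\in\{0,1\}^{r\times n}$, a filter $w\in\mathbb R^r$ and a ReLU or leaky ReLU $\sigma$, that layer computes
$$f_w(x)=\frac1k\sum_{i=1}^k\sigma(w^TP_ix).$$
The main theorem of Goel, Klivans and Meka [GKM18, Theorem 2] says that their algorithm Convotron recovers $w_*$ when $\mathbb E[y\mid x]=f_{w_*}(x)$, the input is symmetric, and the sum of the patches has a well-conditioned covariance.

The pooled value is seldom the final output of a network. It usually feeds a sigmoid, a threshold or further layers. We therefore study the model
$$\mathbb E[y\mid x]=u(f_{w_*}(x)),$$
where the monotone *link* $u$ is unknown. Even a known link cannot be removed by applying $u^{-1}$ to the labels, because the model specifies only their conditional mean.

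### 1.1 Our Contributions

- **Unknown links (Theorem 1).** Wedgetron recovers every filter, up to a positive scale factor, for every link with slopes in $[1,1+\kappa]$. The patches may overlap arbitrarily. The input distribution is unknown and symmetric, and must put inverse-polynomial weight on thin wedges. At $\kappa=0$ the wedge requirement and the scale factor both disappear, leaving the polynomial-time guarantee of [GKM18].
- **Saturating and discontinuous links (Theorem 2).** For symmetric log-concave inputs we replace both slope bounds by a variance condition. We verify it for logistic labels and, under Gaussian inputs with bounded overlap and enough patches, for every monotone link of non-negligible variance.
- **Two convolutional layers (Theorem 3).** For i.i.d. symmetric log-concave pixels we properly learn two stacked leaky ReLU convolutions. The first has bounded overlap. The second has arbitrary size and overlap.
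- **Hardness (Theorem 4).** For every fixed $\kappa>0$, recovery under the distributional assumptions of [GKM18] alone is NP-hard.

To our knowledge, no fully polynomial recovery guarantee was known for overlapping patches followed by average pooling and an unknown link, even for Gaussian inputs. The improvement is in the class of networks learned. For the identity link, Convotron has the better convergence rate.

### 1.2 Our Approach

Convotron rests on the fact that $f_w(x)-f_w(-x)$ is linear in $w$. A monotone link preserves the sign of this difference but multiplies it by an unknown factor that depends on $x$. That factor biases the Convotron update.

We maintain an ellipsoid of candidate filters. We use only those examples on which the linear response of its center is small compared with the response of one of its long directions. On these examples the bias is small enough that the update gives a shallow cut of the ellipsoid.

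For a general monotone link, the difference may vanish on most inputs. We use the convexity of $f_w$ in $x$ to show that enough of it remains.

### 1.3 Related Work

Gradient methods for one convolutional layer were analyzed in [BG17, DLT18, CG19]. Du and Goel [DG18] extended Convotron to unknown linear output weights when the stride exceeds half the filter size. Fu, Chi and Liang [FCL18] treat binary labels with Gaussian inputs and disjoint patches. Yang, Shi, Cao and Feng [YSCF26] allow an unknown network above the convolution. Their analysis concerns disjoint patches and needs the score function of the input, or an estimate of it.

Positive sums of ReLUs were recently shown to be learnable in polynomial time under standard Gaussian inputs [DDWZ26, Zhe26]. This covers $f_w$ for every patch structure, but not $u\circ f_w$. General methods for two nonlinear layers take time exponential in $1/\epsilon$ for ReLUs [GK19], or exponential in the network size [CKM21]. With a single patch, our problem is a single-index model [KKKS11].

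We borrow several ideas. The linearity of the odd part is from [GKM18], and reflecting a symmetric distribution goes back to Baum [Bau90]. After reflection, our problem resembles halfspace learning with margin-dependent noise. Restricting to examples near the current hyperplane is standard there [BBZ07, DKTZ20, ZL21], and cutting planes have also been used [CKMY20].

The closest algorithm is that of Zhang and Li [ZL21]. Their analysis assumes two-sided density bounds and subexponential tails, none of which Theorem 1 needs. The iteration in Theorem 2 is a version of their band update, and the new ingredient there is Lemma 4. The last stage of Theorem 3 follows [DG18] in reducing to the factorization of a linear convolution. Theorem 4 uses set splitting, as does [BG17].

## 2 Preliminaries

Each $P_i$ has one $1$ per row and at most one per column. The activation is $\sigma(t)=\max(t,\alpha t)$ with $\alpha\in[0,1]$, and $r\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times count real arithmetic operations, including eigenvector computations. Put
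$$z=\frac{1+\alpha}{2k}\sum_iP_ix,\qquad e_w(x)=\frac{1-\alpha}{2k}\sum_i|w^TP_ix|.$$
Then
$$f_w(x)=e_w(x)+w^Tz,\tag{1}$$
and $e_w$ is even and convex. Also $\|z\|\le\|x\|$ and $|f_w(x)|\le\|w\|\|x\|$.

Let $\Sigma=\mathbb E[xx^T]$, $M=\mathbb E[zz^T]$ and $\lambda=\lambda_{\min}(M)$. In the notation of [GKM18], $M=(\frac{1+\alpha}{2k})^2P_\Sigma$. For $\gamma>0$ define the *wedge eigenvalue*
$$\lambda(\gamma)=\inf_{a,b\ \text{orthonormal}}\mathbb E\Big[(b^Tz)^2\,\mathbf 1\{|a^Tz|\le\gamma|b^Tz|\}\Big],$$
and set $\lambda(\infty)=\lambda$. Note that $\lambda(\gamma)\le\lambda$.

**Assumptions 1.**

(a) **Labels.** $\mathbb E[y\mid x]=h(x):=u(f_{w_*}(x))$, and $\mathbb E[(|y|+\|x\|)^2\|x\|^2]\le V$.

(b) **Distribution.** $x$ and $-x$ have the same law, and $\lambda>0$.

(c) **Link.** $1\le\frac{u(s)-u(t)}{s-t}\le1+\kappa$ for all $s\ne t$.

(d) **Scale.** $\|\Sigma\|\le1$ and $\|w_*\|\le1$.

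Part (d) is a rescaling of inputs and labels, and it implies $\|M\|\le1$. By homogeneity of $f_w$, any slope range $[\mu,L]$ with $\mu>0$ reduces to (c) with $1+\kappa=L/\mu$. The fourth-moment assumptions of [GKM18] give a polynomial bound on $V$. Our algorithms are given the parameters that appear in their running times, or bounds on them.

### 2.1 Some Useful Properties

**Lemma 1.** *Under Assumptions 1, there is a function $\beta(x)\in[1,1+\kappa]$ with*
$$h(x)-h(-x)=2\beta(x)\,w_*^Tz.\tag{2}$$
*Consequently, for every $w$ and every set $A=-A$,*
$$\mathbb E[(y-f_w(x))\,z\,\mathbf 1_A]=\mathbb E[(\beta\,w_*^Tz-w^Tz)\,z\,\mathbf 1_A].$$

We use three known results.

**Fact A (shallow cuts [GLS88, §3.3]).** Let $\mathcal B\subset\mathbb R^r$ be an ellipsoid centered at $0$, and let $H\ne0$. The points $v\in w+\mathcal B$ that satisfy
$$H^T(v-w)\ge-\frac1{2r}\max_{D\in\mathcal B}H^TD\tag{3}$$
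lie in an efficiently computable ellipsoid of volume at most $e^{-c/r}\operatorname{vol}(\mathcal B)$.

**Fact B ([Pré73]).** A log-concave law $\nu$ satisfies $\nu(tA+(1-t)B)\ge\nu(A)^t\nu(B)^{1-t}$ for convex sets $A,B$ and $t\in(0,1)$. Linear maps and conditioning on convex sets preserve log-concavity.

**Fact C ([LV07, KLT09]).** In dimension one or two, a log-concave density with mean zero and identity covariance is at most $Ce^{-c\|v\|}$ at every point $v$. It is at least $c$ when $\|v\|\le c$.

In particular, a symmetric log-concave variable $X$ of variance $s^2>0$ satisfies
$$c\min(1,\tau)\le\Pr[|X|\le\tau s]\le C\tau,\qquad s\le C\,\mathbb E|X|,\qquad \mathbb EX^4\le Cs^4.\tag{4}$$

All expectations are estimated from fresh samples by coordinatewise median-of-means. For a vector in $\mathbb R^r$ with second moment at most $V$, this gives error $\eta$ with probability $1-\delta$ from $O((1+V/\eta^2)\log(r/\delta))$ samples.

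Lemmas stated without proof are proved in the Appendix.

## 3 The Wedgetron Algorithm

For a target error $\epsilon\in(0,1)$, set
$$t=\frac1{10r},\qquad \epsilon_0=\frac{\epsilon\sqrt\lambda}{4(1+\kappa)},\qquad \gamma=\begin{cases}\dfrac{\epsilon_0}{40r(1+\kappa)}&\kappa>0,\\[2mm] \infty&\kappa=0,\end{cases}\qquad Q_0=\frac{\epsilon_0^2\,\lambda(\gamma)}4.$$
To *cut with* $H$ means to replace the current ellipsoid by the one from Fact A.

> **Algorithm 1: Wedgetron**
>
> Start with $w+\mathcal B$ equal to the ball of radius $2$ about the origin. In each round, let $a$ be a unit vector with $w\in\mathbb Ra$, and perform the first step that applies.
>
> 1. If $\|w\|>2$, cut with $-w$.
> 2. If some $D\in\mathcal B$ has $\|D\|>8r$, cut with $D$.
> 3. If some $D\in\mathcal B$ is farther than $\epsilon_0$ from $\mathbb Ra$, put
> $$A=\{x:\kappa|w^Tz|\le t|D^Tz|\},\qquad H_\pm=\mathbb E[(y-f_{w\mp tD}(x))\,z\,\mathbf 1_A].$$
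> Estimate both vectors to error $t^2Q_0/4$. Cut with the estimate $\widehat H$ for which $|\widehat H^TD|$ is larger.
> 4. Otherwise, estimate $\ell=\mathbb E[y\,a^Tz]/\mathbb E[(a^Tz)^2]$ to error $\epsilon/2$, and return $\widehat w=\widehat\ell a$.

**Theorem 1.** *Under Assumptions 1, suppose $\lambda(\gamma)>0$. With probability $1-\delta$, Wedgetron halts in time*
$$\operatorname{poly}\big(n,\ k,\ \kappa,\ V,\ 1/\lambda(\gamma),\ 1/\epsilon,\ \log(1/\delta)\big)$$
*and returns $\widehat w$ such that*
$$\|\widehat w-\bar\beta w_*\|\le\epsilon\quad\text{for some }\bar\beta\in[1,1+\kappa].$$

*Proof.* Assume that every estimate has the stated accuracy. Let $\rho=t^2Q_0/(4+\kappa)\le1$. We show that every cut keeps each point $v$ with $\|v-w_*\|\le\rho$. Such a point has norm at most $2$, so it lies in the initial ball.

In Step 1, $-w^T(v-w)\ge\|w\|^2-2\|w\|>0$. In Step 2, $D^T(v-w)\ge-4\|D\|\ge-\|D\|^2/(2r)$. So (3) holds in both cases.

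In Step 3 we have $\|w\|\le2$ and $\|D\|\le8r$. Let $Q=\mathbb E[(D^Tz)^2\mathbf 1_A]$. We first claim that
$$Q\ge Q_0.\tag{5}$$
If $\kappa=0$, then $A$ is the whole space and $Q\ge\lambda\epsilon_0^2$. Otherwise write $D=s_1a+s_2b$, where $b\perp a$ is a unit vector, $|s_1|\le8r$ and $s_2>\epsilon_0$. On the wedge $|a^Tz|\le\gamma|b^Tz|$,
$$|D^Tz|\ge(\epsilon_0-8r\gamma)|b^Tz|\ge\tfrac{\epsilon_0}2|b^Tz|,\qquad \kappa|w^Tz|\le2\kappa\gamma|b^Tz|\le t\,\tfrac{\epsilon_0}2|b^Tz|.$$
Thus the wedge lies in $A$, and (5) follows from the definition of $\lambda(\gamma)$.

Let $\Delta=w_*-w$. By Lemma 1,
$$H_\pm=\mathbb E\big[\big(\beta\,\Delta^Tz+(\beta-1)\,w^Tz\pm t\,D^Tz\big)\,z\,\mathbf 1_A\big].$$
On $A$ we have $|(\beta-1)w^Tz|\le t|D^Tz|$. Since $\beta\ge1$,
$$H_\pm^T\Delta\ge\mathbb E\big[\big((\Delta^Tz)^2-2t|D^Tz||\Delta^Tz|\big)\mathbf 1_A\big]\ge-t^2Q.\tag{6}$$
On the other hand, $(H_+-H_-)^TD=2tQ$, so
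$$\max_\pm|H_\pm^TD|\ge tQ.\tag{7}$$
The loss in (6) is quadratic in $t$, while the width in (7) is linear in $t$. This is what makes the cut valid.

Lemma 1 and $\|M\|\le1$ give $\|H_\pm\|\le1+\kappa+\|w\mp tD\|\le3.8+\kappa$, so $\|\widehat H\|\le4+\kappa$. Using $\|\Delta\|\le3$ and (5)–(7),
$$\widehat H^T(v-w)\ge-t^2Q-\tfrac34t^2Q_0-(4+\kappa)\rho\ge-3t^2Q,$$
$$\frac{|\widehat H^TD|}{2r}\ge5t\,\big(tQ-2rt^2Q_0\big)\ge4t^2Q.$$
Hence $\widehat H\ne0$ and (3) holds.

The ellipsoid therefore always contains a ball of radius $\rho$. By Fact A, Step 4 is reached within $O(r^2\log(2/\rho))$ rounds.

At that point $w_*\in w+\mathcal B$, so $w_*=sa+\xi$ for some $s\in\mathbb R$ and $\|\xi\|\le\epsilon_0$. Put
$$\bar\beta=\frac{\mathbb E[\beta\,(a^Tz)^2]}{\mathbb E[(a^Tz)^2]}\in[1,1+\kappa].$$
Lemma 1 and Cauchy–Schwarz give
$$|\ell-\bar\beta s|=\frac{|\mathbb E[\beta\,(\xi^Tz)(a^Tz)]|}{\mathbb E[(a^Tz)^2]}\le\frac{(1+\kappa)\epsilon_0}{\sqrt\lambda}=\frac\epsilon4.$$
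Since $\bar\beta\|\xi\|\le\epsilon/4$, the output has the claimed accuracy.

Every random quantity being averaged has second moment at most $9V$. The numerator of $\ell$ is at most $1+\kappa$ in absolute value, and its denominator is at least $\lambda$. Median-of-means and a union bound over the rounds give the running time. ∎

### 3.1 Special Cases and Extensions

If $u$ is the identity, then $\kappa=0$, $\lambda(\gamma)=\lambda$ and $\bar\beta=1$. Theorem 1 then recovers $w_*$ in polynomial time under the hypotheses of [GKM18, Theorem 2].

For an unknown link a scale factor is unavoidable, since it can be moved between $u$ and $w_*$. The function $u(f_{\widehat w}/\bar\beta)$ is within $(1+\kappa)\epsilon$ of $h$ in $L_2$. Prediction thus reduces to a univariate regression on $f_{\widehat w}(x)$.

The proof uses the form of $h$ only through (2). It therefore also applies when the teacher's activation is GELU, SiLU or softplus, each of which satisfies $\sigma(t)-\sigma(-t)=t$. One runs the algorithm with $\alpha=0$.

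## 4 Which Distributions Have Heavy Wedges?

**Lemma 2.** *Let $\gamma\le1$ and $\|\Sigma\|\le1$.*

*(a) If $x$ is symmetric and log-concave, then $\lambda(\gamma)\ge c\gamma\lambda^2$.*

*(b) If $x=x_0+\varsigma g$, where $x_0$ has any symmetric law and $g$ is an independent standard Gaussian, then $\lambda(\gamma)\ge c\,e^{-9/(2\varsigma^2)}\gamma\lambda^2$.*

*(c) If one component of a mixture has weight $q$, then $\lambda(\gamma)$ is at least $q$ times its value for that component.*

*Proof.* Fix orthonormal $a,b$. Suppose $(a^Tz,b^Tz)$ has density at least $m$ on the centered disc of radius $c\sqrt\lambda$. Integrating over the part of the wedge inside this disc gives at least $c\,m\gamma\lambda^2$. It remains to bound $m$.

In (a), the covariance of the pair has eigenvalues in $[\lambda,1]$, so Fact C gives $m\ge c$.

In (b), write $z=\bar Px$ and project $x$ onto the plane spanned by $\bar P^Ta$ and $\bar P^Tb$. The projection of $x_0$ has norm at most $2$ with probability at least $1/2$. Since $\varsigma\le1$, the projection of $x$ has density at least $c\,e^{-9/(2\varsigma^2)}$ on the unit disc. The map from this plane to $(a^Tz,b^Tz)$ has singular values in $[\sqrt\lambda,1]$, because $M\preceq\bar P\bar P^T\preceq I$. So $m\ge c\,e^{-9/(2\varsigma^2)}$.

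Part (c) holds because the integrand defining $\lambda(\gamma)$ is nonnegative. ∎

Consider a 1D or 2D patch-and-stride structure in which, along each axis, the image size $n_j$, filter size $r_j$ and stride $d_j$ satisfy $n_j\ge2r_j-1$ and $d_j\le r_j$. For these structures, $\lambda_{\min}(\sum_{i,j}P_iP_j^T)\ge1/4$ by [GKM18, §4]. Hence $\lambda\ge\lambda_{\min}(\Sigma)/(16k^2)$, and Theorem 1 and Lemma 2 give the following.

**Corollary 1.** *Suppose Assumptions 1 hold for such a structure. Suppose the input law has a symmetric log-concave component of weight $q$ whose covariance lies between $\varsigma^2I$ and $I$. Then Wedgetron attains the guarantee of Theorem 1 in time $\operatorname{poly}(n,\kappa,V,1/q,1/\varsigma,1/\epsilon,\log(1/\delta))$.*

The remaining mass may follow any symmetric law, including a discrete one. Stride one is allowed for every filter size.

## 5 Links That Saturate or Jump

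In this section $x$ is symmetric and log-concave, $\|\Sigma\|\le1$, $\lambda>0$ and $\|w_*\|=1$. Labels lie in $[0,1]$, and $\mathbb E[y\mid x]=h(x)=u(f_{w_*}(x))$ for an arbitrary nondecreasing $u:\mathbb R\to[0,1]$.

A *central slab* is a set $A=\{|a^Tz|\le\gamma\}$ with $\|a\|=1$ and $\gamma>0$. We call it *$\epsilon$-far* if $(a^Tw_*)^2\le1-\epsilon$.

**Lemma 3.** *Let $\nu$ be the law of $x$ conditioned on a central slab $A$. Then:*

*(a) $\Pr[A]\ge c\min(1,\gamma)$.*

*(b) $\mathbb E_\nu\ell^2\le C\,\mathbb E\ell^2$ for every linear form $\ell(x)$.*

*(c) $\mathbb E_\nu(w_*^Tz)^2\ge c\lambda\epsilon$ if $A$ is $\epsilon$-far.*

*(d) If $e$ is even and convex, and $\mathbb E|e-\theta|\le B$ with $B>0$, then $\nu(|e-\theta|\le CB)\ge c$.*

### 5.1 Bounding the Signal

The next lemma says that a monotone function of a convex function cannot vary without correlating with its linear part. The bound does not depend on the dimension.

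**Lemma 4.** *Let $\nu$ be symmetric and log-concave. Let $f=e+\ell$, where $e$ is even and convex and $\ell$ is linear. Suppose $\mathbb E_\nu\ell^2=s^2>0$ and $\mathbb E_\nu f^2\le S^2$. Then every nondecreasing $u:\mathbb R\to[0,1]$ satisfies*
$$\mathbb E_\nu[u(f)\,\ell]\ge c\,\operatorname{Var}_\nu(u(f))^5\,s^2/S.$$

*Proof.* By symmetry, $s\le S$ and
$$\mathbb E_\nu[u(f)\ell]=\tfrac12\,\mathbb E_\nu\big[\big(u(f(x))-u(f(-x))\big)\,\ell(x)\big].\tag{8}$$
The integrand on the right is nonnegative.

First let $u$ be the indicator of the complement of a lower half-line $J$, open or closed, with endpoint $\theta$. Let $q=\min(\nu(f\in J),\nu(f\notin J))$. Then $q\ge\operatorname{Var}_\nu(u(f))$, and we may assume $q>0$. By (4), we can choose $\tau=cqs$ so that $\nu(|\ell|<\tau)\le q/4$.

On the halfspace $U=\{\ell\le-\tau\}$ we have $f(-x)\ge f(x)+2\tau$. Split $U$ into three parts:

- both $f(x)$ and $f(-x)$ lie in $J$, with mass $\pi_0$;
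- only $f(x)$ lies in $J$, with mass $\pi_1$;
- neither lies in $J$, with mass $\pi_2$.

By (8), $\mathbb E_\nu[u(f)\ell]\ge\tau\pi_1$. This suffices if $\pi_1\ge q/4$, so assume $\pi_1<q/4$. By symmetry, $2\pi_0+\pi_1\ge3q/4$ and $2\pi_2+\pi_1\ge3q/4$. Therefore $\pi_0,\pi_2\ge q/4$.

Define $\varphi(t)=\nu(U\cap\{f-t\in J\})$. This function is log-concave, by Fact B and the convexity of $f$. We have $\varphi(0)=\pi_0+\pi_1$ and $\varphi(-\tau)\ge\pi_0$.

Let $B=4S/\sqrt q$. Markov's inequality for $f^2$ gives $\theta\ge-S/\sqrt q$, and then $\nu(f-B\notin J)\le q/9$. Hence
$$\varphi(B)\ge\varphi(0)+\pi_2-q/9\ge\varphi(0)+q/8.$$
Concavity of $\log\varphi$ now yields
$$\frac{4\pi_1}q\ge\log\frac{\varphi(0)}{\varphi(-\tau)}\ge\frac\tau B\log\frac{\varphi(B)}{\varphi(0)}\ge\frac{\tau q}{9B}.$$
So $\tau\pi_1\ge cq^{9/2}s^2/S$, which proves the claim for indicators.

In general, write $u=\int_0^1u_t\,dt$ with $u_t=\mathbf 1\{u>t\}$. Each $u_t$ is constant or is of the kind just treated. By Jensen's inequality,
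$$\int_0^1\operatorname{Var}_\nu(u_t(f))^5dt\ge\Big(\int_0^1\operatorname{Var}_\nu(u_t(f))\,dt\Big)^5\ge\operatorname{Var}_\nu(u(f))^5.$$
Integrating the bound for $u_t$ finishes the proof. ∎

### 5.2 Learning Result for Monotone Links

**Theorem 2.** *Let $0<\epsilon\le1/4$, and suppose $\operatorname{Var}(h\mid A)\ge v>0$ for every $\epsilon$-far central slab $A$. Then in time $\operatorname{poly}(n,k,1/\lambda,1/v,1/\epsilon,\log(1/\delta))$ one can find, with probability $1-\delta$, a unit vector $a$ with $\|a-w_*\|^2\le4\epsilon$.*

*Proof.* On any central slab, Lemma 3(b) gives $\mathbb E_\nu f_{w_*}^2\le\frac1k\sum_i\mathbb E_\nu(w_*^TP_ix)^2\le C$. By Lemmas 3(c) and 4, every $\epsilon$-far slab satisfies
$$\mathbb E[y\,w_*^Tz\mid A]\ge\zeta:=c\,v^5\lambda\epsilon.$$

Take $\gamma=\zeta/4$. A far slab of this width exists, and the integrand in (8) is nonnegative. Hence $\mathbb E[y\,w_*^Tz]\ge c\gamma\zeta$. Normalizing an estimate of $\mathbb E[yz]$ with error below this value gives a unit vector $a$ with $a^Tw_*>0$.

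Now repeat the following step, with $\eta=c\zeta$. Estimate $\mathbb E[yz\mid|a^Tz|\le\gamma]$ to error $\zeta/4$, and let $g$ be the projection of the estimate onto $a^\perp$. Replace $a$ by $a'=(a+\eta g)/\|a+\eta g\|$.

Lemma 3(b) gives $\|g\|\le C$. Normalization moves $a+\eta g$ by at most $\eta^2\|g\|^2/2$, so
$$a'^Tw_*\ge a^Tw_*+\eta\,g^Tw_*-C\eta^2.$$
Suppose $a^Tw_*\ge0$. There are two cases.

- **The slab is $\epsilon$-far.** Then $g^Tw_*\ge\zeta-\gamma-\zeta/4=\zeta/2$, so $a^Tw_*$ increases by at least $\eta\zeta/4$.
- **The slab is not $\epsilon$-far.** Then $a^Tw_*>1-\epsilon$, and it decreases by at most $C\eta\le\epsilon$.

The inner product thus stays nonnegative. The second case occurs within $O(\zeta^{-2})$ steps, and from then on $a^Tw_*\ge1-2\epsilon$. By Lemma 3(a), each step needs polynomially many samples. ∎

**Corollary 2 (logistic labels).** *There is an absolute constant $C_0$ such that the following holds. Fix $\theta$, let $B=\mathbb E|f_{w_*}-\theta|$, and suppose $u$ has slope at least $\mu$ on $[\theta-C_0B,\theta+C_0B]$. Then Theorem 2 applies with $v=c\mu^2\lambda\epsilon$.*

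*Proof.* Write $f_{w_*}=e+\ell$ as in (1). Symmetry gives $\mathbb E|e-\theta|\le B$ and $0<\mathbb E|\ell|\le B$. Fix an $\epsilon$-far slab and let $s^2=\mathbb E_\nu\ell^2$. Lemma 3 and (4) give $c\lambda\epsilon\le s^2\le CB^2$.

By Lemma 3(d), $|e-\theta|\le CB$ with $\nu$-probability at least an absolute constant $c_1$. By (4) and Markov's inequality, for a small absolute constant $c_2$ we have $c_2s\le|\ell|\le s/c_2$ with probability at least $1-c_1/2$.

When both events occur, $f_{w_*}(\pm x)=e\pm\ell$ lie in the stated interval, so $|h(x)-h(-x)|\ge2\mu c_2s$. The variance of $h$ is at least the second moment of its odd part, and this is at least $c\mu^2s^2$. ∎

For a logistic classifier with logit $R(f_{w_*}-\theta)$, we may take $\mu=\frac R4e^{-C_0RB}$. Recovery therefore takes polynomial time whenever $R$ and $\lambda$ are at least inverse-polynomial and the mean absolute logit $RB$ is $O(\log n)$. The amount of overlap is unrestricted.

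**Corollary 3 (all monotone links).** *Let $x\sim N(0,I)$ and $\alpha=0$, and suppose each pixel lies in at most $p$ patches. If $\operatorname{Var}(h)\ge q>0$ and $k\ge Cp\log(1/q)$, then Theorem 2 applies with $v=q^{O(p)}$.*

This includes noiseless labels $y=\mathbf 1\{f_{w_*}(x)>\theta\}$. A $3\times3$ filter at stride one has $p=9$ for any number of input channels.

*Proof.* Write $f=f_{w_*}$, and note that $q\le1/4$. Each coordinate of $\nabla f$ is a sum of at most $p$ terms, so by Cauchy–Schwarz $f$ is $L$-Lipschitz with $L=\sqrt{p/k}$. Its mean is $m=1/\sqrt{2\pi}$.

Put $\rho=L\sqrt{2\log(4/q)}\ge2L$. Gaussian concentration gives $\Pr[|f-m|>\rho]\le q/2$. Since $\mathbb E(h-u(m))^2\ge q$, it follows that
$$\big(u(m+\rho)-u(m-\rho)\big)^2\ge q/2.\tag{9}$$

Conditioned on a central slab, $x=Xb+x'$. Here $b$ is a unit vector, $\mathbb EX^2\le1$, and $x'$ is an independent standard Gaussian in $b^\perp$. The Gaussian Poincaré inequality and the Lipschitz bound give $\mathbb E|f(x')-m|\le2L$.

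Let $s=1\pm5\rho/m$. The assumption on $k$ puts $s$ in $[0.9,1.1]$. By homogeneity,
$$\mathbb E|f(Xb+sx')-sm|\le4L.$$
So with probability at least $1/2$, $f(Xb+sx')$ is at least $m+\rho$ for the plus sign, and at most $m-\rho$ for the minus sign.

The function $f$ depends on $x'$ through a subspace of dimension at most $k$. On that subspace, the likelihood ratio of $sx'$ to $x'$ has second moment at most
$$\big(1-(s^2-1)^2\big)^{-k/2}\le e^{Ck\rho^2}\le q^{-Cp}.$$
By Cauchy–Schwarz, both $\nu(f\ge m+\rho)$ and $\nu(f\le m-\rho)$ are at least $q^{Cp}/4$. Together with (9), this gives the variance bound. ∎

## 6 Two Convolutional Layers Are Learnable

Consider one-dimensional convolutions with $\alpha>0$. The first filter $w\in\mathbb R^r$ has stride $d$, and the second filter $v\in\mathbb R^m$ has stride $d'$. Put $p=\lceil r/d\rceil$, $N=(m-1)d+r$ and $L=dd'$. For $\xi\in\mathbb R^N$, let $P_j\xi$ be its $j$th patch. The network is
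$$\phi(\xi)=\sigma\Big(\sum_{j=1}^mv_j\,\sigma(w^TP_j\xi)\Big),\qquad F_{v,w}(x)=\frac1K\sum_{i=0}^{K-1}\phi(x_{iL+1},\dots,x_{iL+N}).$$
Here $n=(K-1)L+N$, and we assume $KL\ge N$. We normalize $\|w\|=1$ and $\|v\|_1\le1$. The entries of both filters may have either sign.

**Lemma 5.** *For $v\in\mathbb R^m$ and $q\in\mathbb R^p$, the full convolution satisfies $\|v*q\|\ge\chi\|v\|\|q\|$, where $\chi=(2(m+p))^{-p}$.*

**Theorem 3.** *Let the pixels be i.i.d. from an unknown symmetric log-concave law of variance one. Suppose $\mathbb E[y\mid x]=F_{v,w}(x)$ and $\mathbb Ey^4\le\rho$. For $\epsilon\in(0,1)$, in time*
$$(n/\epsilon)^{O(p^3)}\operatorname{poly}(\rho,1/\alpha,\log(1/\delta))$$
*one can find, with probability $1-\delta$, filters $v',w'$ with $\mathbb E(F_{v',w'}-F_{v,w})^2\le\epsilon$.*

*Proof.* **Removing the pooling.** For an infinite i.i.d. pixel sequence $s$, define
$$\phi_i(\xi)=\mathbb E[\phi(s_{iL+1},\dots,s_{iL+N})\mid(s_1,\dots,s_N)=\xi].$$
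Then $\phi_0=\phi$, and $\phi_K$ is constant because $KL\ge N$.

Given an example $(x,y)$, let $\xi$ be the first $N$ pixels of $x$. Let $\xi'$ be the first $N$ pixels after prepending $L$ fresh ones, taken from other examples. The two windows have the same law, and
$$\mathbb E[Ky\mid\xi]=\sum_{i=0}^{K-1}\phi_i(\xi),\qquad \mathbb E[Ky\mid\xi']=\sum_{i=1}^{K}\phi_i(\xi').$$
Output $(\xi,2Ky)$ or $(\xi',-2Ky)$ with equal probability. The new example has conditional mean $\phi-\phi_K$.

**Removing the nonlinearities.** Let $b=b(v,w)=\sum_jv_jP_j^Tw$, so that $\|b(v,w)\|\le\|v\|_1\|w\|$. The inner sum in $\phi$ has odd part $\frac{1+\alpha}2b^T\xi$, and the outer $\sigma$ has slopes in $[\alpha,1]$. The new examples therefore satisfy (2) with
$$z=\xi,\qquad w_*=\tfrac{\alpha(1+\alpha)}2\,b,\qquad 1+\kappa=1/\alpha.$$
Run Wedgetron with one full patch and a linear activation. Here $\lambda=1$, $\lambda(\gamma)\ge c\gamma$ for $\gamma\le1$, and $V=\operatorname{poly}(n,\rho)$.

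Set $\eta=c\epsilon\chi^2/m$, and run to accuracy $\alpha\eta/4$. Trying a grid of scale factors in $[1,2/\alpha]$ gives a list of $O(1/(\alpha\eta))$ vectors. One of them, $\widehat b$, satisfies $\|\widehat b-b\|\le\eta$. We apply the next step to every vector on the list and analyze it for $\widehat b$.

**Factoring.** Since $\sigma$ is 1-Lipschitz,
$$\|F_{v,w}-F_{v',w'}\|_{L_2}\le\|v-v'\|_1\|w'\|+\|v\|_1\|w-w'\|.\tag{10}$$
If $\|v\|_1\le\sqrt\epsilon/2$, the zero network has squared error at most $\epsilon/4$, and we include it as a candidate. So assume $\|v\|\ge\frac12\sqrt{\epsilon/m}$.

Pad $w$, $b$ and $\widehat b$ with zeros and cut them into rows of length $d$. This gives a $p\times d$ matrix $W$ and two $(m+p-1)\times d$ matrices $B,\widehat B$. Then $B=TW$, where $T$ is the matrix of $q\mapsto v*q$. By Lemma 5, $T$ has a left inverse $T^+$ of norm at most $1/(\chi\|v\|)$.

Let $\widetilde B$ be a best approximation to $\widehat B$ of rank at most $p$. Since $B$ has rank at most $p$, we have $\|\widetilde B-B\|_F\le2\eta$. Therefore
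$$\|T^+\widetilde B-W\|_F\le\frac{2\eta}{\chi\|v\|}.$$
The rows of $T^+\widetilde B$ lie in the row space of $\widetilde B$. So this matrix belongs to a known space of dimension at most $p^2$.

Enumerate an $\eta$-net of the ball of radius $2$ in that space, and delete the padded entries. One of the resulting filters $w'$ satisfies
$$\|w'-w\|\le\eta':=\frac{3\eta}{\chi\|v\|}\le\frac12.$$
For each $w'$, find $v'$ minimizing $\|b(v',w')-\widehat b\|$ by least squares. For the good $w'$, the choice $v'=v$ has residual at most $2\eta'$. Hence the minimizer satisfies $\|b(v'-v,w')\|\le4\eta'$.

Applying Lemma 5 column by column gives $\|v'-v\|\le8\eta'/\chi$. By (10), this candidate has $L_2$ error at most $17\sqrt m\,\eta'/\chi\le\sqrt\epsilon/2$.

**Selecting.** There are $(n/\epsilon)^{O(p^3)}/\alpha$ candidates. Discard those with $\|v'\|_1>2$, which keeps the good one. By (4), the squared loss of each remaining candidate has variance $O(1+\rho)$. Estimate every expected loss to within $\epsilon/4$, and return the candidate with the smallest estimate. ∎

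## 7 Symmetry and Conditioning Are Not Enough

Theorem 1 asks more of the distribution when $\kappa>0$ than when $\kappa=0$. Some additional condition is necessary, even if we accept any filter that explains the data.

**Theorem 4.** *Fix $\kappa>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\operatorname{poly}(n,V,1/\lambda,1/\|w_*\|,1/\epsilon)$ can do the following under Assumptions 1: with probability $2/3$, output a vector within $\epsilon$ of $w/\|w\|$ for some pair $(u,w)$ that satisfies those assumptions. This holds for noiseless labels and three disjoint patches.*

*Proof.* Given a family of three-element subsets of $[N]$, it is NP-hard to decide whether some $s\in\{\pm1\}^N$ is nonconstant on each of them [Lov73]. Fix a rational $\tau\in(0,1)$ with $\frac{1+\tau}{1-\tau}\le1+\kappa$.

Take $\alpha=0$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For an input with patches $\pm3(\xi,-\xi,\zeta)$,
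$$f_w(x)=|w^T\xi|+\sigma(\pm w^T\zeta),\qquad z=\pm\zeta/2.$$
Use the uniform distribution on both signs of the following inputs.

- **Constraints.** Here $\zeta=0$. The vector $\xi$ is $e_0$, or $e_j/\tau$ for $j\in[N]$, or $(e_i+e_j+e_l)/\tau$ for a given triple. The label is $1+\tau$.
- **Probes.** For $j=0,\dots,N$, let $\xi=(2j+2)e_0$. Let $\zeta=e_0$ if $j=0$, and $\zeta=e_0+e_j$ otherwise. The label is $(1+\tau)(2j+3)$ for the plus sign and $(1+\tau)(2j+2)$ for the minus sign.

This distribution is symmetric and can be sampled without knowing $s$. The probes give $\lambda\ge1/\operatorname{poly}(N)$, because $b_0^2+\sum_{j\ge1}(b_0+b_j)^2\ge\|b\|^2/(2N+1)$.

Suppose $s$ splits every triple. Let $w_*=(1,\tau s)$ and $s_0=0$. Then $f_{w_*}$ equals $1$ on the constraints. On probe $j$ it takes the values $2j+2$ and $2j+3+\tau s_j$. Consecutive values differ by an amount in $[1-\tau,1+\tau]$, and their labels differ by $1+\tau$. Linear interpolation therefore gives a link with slopes in $[1,1+\kappa]$. Rescaling to meet Assumption 1(d) changes all parameters by polynomial factors.

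Conversely, suppose $(u,w)$ fits the labels. They are not constant, so $w\ne0$. Since $u$ is injective, $f_w$ is constant on the constraints. Hence $|w_j|=\tau|w_0|\ne0$ for all $j\in[N]$, and $|w_i+w_j+w_l|=\tau|w_0|$ for every triple. The signs of $w$ therefore split every triple. They can be read from any vector within $\tau/(2\sqrt{N+1})$ of $w/\|w\|$, and then verified. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 1

By (1), $f_{w_*}(x)-f_{w_*}(-x)=2w_*^Tz$. Let $\beta(x)$ be the difference quotient of $u$ between these two values, and set $\beta(x)=1$ when they coincide. This gives (2).

The vector $z\mathbf 1_A$ is odd in $x$. By symmetry, only the odd part of $h-f_w$ contributes to the expectation. That part is $\beta\,w_*^Tz-w^Tz$. ∎

### A.2 Proof of Lemma 3

Let $X=a^Tz/\sqrt{a^TMa}$. Then $A=\{|X|\le\gamma'\}$ for some $\gamma'\ge\gamma$. By (4), $\Pr[A]$ is within constant factors of $\min(1,\gamma')$. This proves (a).

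Write a linear form as $\ell=\rho_1X+\rho_2Y$, where $(X,Y)$ is log-concave with identity covariance. If $\ell$ is a multiple of $X$, omit the second term. We have $\mathbb E_\nu X^2\le1$. By Fact C, the density of $(X,Y)$ under $\nu$ is at most
$$\frac{C\,e^{-c|X|-c|Y|}\,\mathbf 1\{|X|\le\gamma'\}}{\min(1,\gamma')}.$$
Hence $\mathbb E_\nu Y^2\le C$, which proves (b).

For fixed $X$, the condition $|\ell|\le\tau|\rho_2|$ confines $Y$ to an interval of length $2\tau$. So it has $\nu$-probability at most $C\tau$, and therefore $\mathbb E_\nu\ell^2\ge c\rho_2^2$. For $\ell=w_*^Tz$,
$$\rho_2^2=\min_s\mathbb E\big((w_*-sa)^Tz\big)^2\ge\lambda\big(1-(a^Tw_*)^2\big).$$
This proves (c).

For (d), let $\Psi(t,s)=\Pr[|X-t|\le\gamma',\ e(x)\le s]$. This function is even in $t$, and it is jointly log-concave by Fact B. Hence $\Psi(t,s)\le\Psi(0,s)\le\Pr[A]$.

Put $s_1=\theta+2B$. Markov's inequality gives $\Pr[e\le s_1]\ge1/2$ and $\Pr[e\le s_1,\ |X|\le2]\ge1/4$. Covering $[-2,2]$ by $\lceil2/\gamma'\rceil$ intervals of length $2\gamma'$ gives $\Psi(0,s_1)\ge\min(1,\gamma')/12$. Thus $\nu(e\le s_1)\ge c_1$ for an absolute constant $c_1$.

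Now put $s_0=\theta-(2K+2)B$, with $K>0$ to be chosen. By log-concavity,
$$\Psi(t/2,\ \theta-KB)\ge\sqrt{\Psi(0,s_0)\,\Psi(t,s_1)}\ge\Psi(t,s_1)\sqrt{\nu(e\le s_0)}.$$
Integrate over $t$, using $\int\Psi(t,s)\,dt=2\gamma'\Pr[e\le s]$. The left side integrates to at most $4\gamma'/K$, and the right side to at least $\gamma'\sqrt{\nu(e\le s_0)}$. So $\nu(e\le s_0)\le16/K^2$, which is at most $c_1/2$ for a large absolute constant $K$. It follows that $\nu(s_0<e\le s_1)\ge c_1/2$. ∎

### A.3 Proof of Lemma 5

Identify vectors with polynomials in a variable $t$, and assume $q\ne0$. Over $\mathbb C$, write $q$ as a constant $q_0$ times at most $p-1$ factors. Each factor has the form $1-\zeta t$ or $t-\zeta$, with $|\zeta|\le1$. Multiplying by such a factor at most doubles the coefficient norm, so $\|q\|\le2^{p-1}|q_0|$.

Suppose $G$ is the product of a polynomial $g$ and one such factor. Then $g_j=G_j+\zeta g_{j-1}$ or $g_j=G_{j+1}+\zeta g_{j+1}$, respectively. In both cases $\|g\|_\infty\le\|G\|_1$. Every polynomial involved has at most $m+p$ coefficients, so $\|g\|\le(m+p)\|G\|$. Applying this to each factor in turn gives
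$$\|v*q\|\ge|q_0|\,(m+p)^{-(p-1)}\|v\|\ge\chi\|v\|\|q\|.\qquad∎$$
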